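# A Short Proof of Transferability in Graph Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, NaderiAlizadeh, Ribeiro, and Saeedi Bidokhti bound the error of running a graph recurrent neural network for $T$ steps on a sampled graph in place of its graphon. Their proof rests on a filter estimate obtained from eigenvalue and eigenvector perturbation theory. We give a short, self-contained proof that uses only the spectral theorem, Parseval's identity, and the Cauchy–Schwarz inequality. It shows that (i) the eigenvalue margin, the band cardinality, and the filter design error can all be dropped; (ii) the printed coefficient $T(T+1)/2$ is valid for the hidden state but false in general for the output; and (iii) the correct coefficient for the output is $T(T+3)/2$, which is optimal.

**Index Terms.** Transferability, graph recurrent neural networks, graphons, Lipschitz filters.

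## I. Introduction

A policy trained on one wireless network is much more useful if it can run unchanged on another. Chen *et al.* [1], [2] build such policies from graph recurrent neural networks (GRNNs). Their main theorem [1, Theorem 1] compares the output $Y$ on a graphon with the output $Y_m$ on an $m$-node sample, and asserts that

$$
\|Y-Y_m\|\le \frac{T(T+1)}{2}(\Theta_1+\Theta_3)\eta_1+T\Theta_2\eta_2. \tag{1}
$$

Here $T$ is the recurrence depth, $\eta_1$ is the size of the inputs, and $\eta_2$ is their sampling error. The constants $\Theta_i$ are recalled in Section IV. A proof must overcome three difficulties:

1. *Different eigenvectors:* The graph and the graphon are diagonalized by different bases.
2. *Weak assumptions on the filters:* The bound may involve their Lipschitz constants, but not their orders or coefficients.
3. *Recurrence:* The hidden state can grow, and every filter applied to it adds a new error.

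For the first difficulty, [1] quotes an estimate of Ruiz, Chamon, and Ribeiro [3]. That estimate splits each filter into two bands, pairs eigenvalues by Weyl's inequality, and compares paired eigenvectors by the Davis–Kahan theorem. Pairing can be avoided. Lipschitz functions of self-adjoint operators are Lipschitz in the Hilbert–Schmidt norm with the same constant, a classical fact found in Birman–Solomyak [4] and Kittaneh [5]. Our Lemma 1 is the standard two-basis argument for this fact. In graph learning, Levie *et al.* [6] use a related comparison of eigenbases, and Koke and Kutyniok [7] prove Frobenius-norm stability for scattering networks with Lipschitz filters.

The second difficulty is why other graphon bounds without eigenvalue gaps do not give (1). The constants of Keriven, Bietti, and Vaiter [8] depend on the filter coefficients. The operator-norm rate of Maskey, Levie, and Kutyniok [9] requires a Lipschitz derivative.

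For the third difficulty, [1] proves an induction lemma for feedforward chains and omits the calculation that passes to the recurrent network. We follow the hidden state directly, in the manner of Ruiz, Gama, and Ribeiro [10]. Their first-order stability bound for relative perturbations of a finite graph already contains the factor $T^2+3T$.

The two ingredients of our proof are therefore known. Combining them yields the following.

1. **A proof without perturbation theory.** One identity and one recursion bound the error in terms of the Lipschitz constant alone (Theorem 1). Appendix A contains the entire proof and uses no result of [1] or [3].
2. **A necessary correction.** Inequality (1) cannot be proved as printed, because it has counterexamples for every $T$ (Theorem 2). Under the hypotheses of [1], we prove it with $T(T+3)/2$ in place of $T(T+1)/2$. We also prove it unchanged below a sharp threshold on the Lipschitz constant (Corollary 1).
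3. **An operator-norm supplement.** The corrected inequality remains true when the distance between graphons is measured in operator norm (Theorem 3). The main proof does not use this result.

## II. System Model

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. It acts on signals $U\in L^2[0,1]$ by

$$
(T_WU)(v)=\int_0^1W(u,v)U(u)\,du .
$$

Unmarked norms of signals and kernels are $L^2$ norms. This is the convention of [3], from which [1] takes its constants.

In [1], a graph with node labels $u_1,\dots,u_m$ has adjacency entries $\mathrm{Bernoulli}(W(u_i,u_j))$ for $1\le i,j\le m$, and each input $X_t$ is sampled at the labels. Extending these samples to step functions gives a graphon $W_m$ and signals $X_{t,m}$. Our upper bounds hold for arbitrary $W_m$ and $X_{t,m}$. Write $A=T_W$, $A_m=T_{W_m}$, and

$$
\Delta=\|W-W_m\|,\qquad \eta_1=\max_{1\le t\le T}\|X_t\|,\qquad \eta_2=\max_{1\le t\le T}\|X_t-X_{t,m}\|.
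$$

The network consists of polynomial filters $b,c,d$ and pointwise activations $\rho_1,\rho_2$:

$$
Z_t=\rho_1\big(b(A)X_t+c(A)Z_{t-1}\big)\quad(1\le t\le T),\qquad Y=\rho_2\big(d(A)Z_T\big). \tag{2}
$$

Replacing $A$ and $X_t$ by $A_m$ and $X_{t,m}$ defines $Z_{t,m}$ and $Y_m$. The initial state is left implicit in [1], and (1) has no term for it. As in [10], we take $Z_0=Z_{0,m}=0$.

The theorem in [1] has one input feature and one output feature. Our proofs allow any number of input, hidden, and output features. Signals are then vector-valued, filters are matrix-valued, and $|\cdot|$ denotes the Euclidean or spectral norm.

## III. Preliminaries

The main proof uses two textbook facts.

- **Spectral theorem.** A graphon operator is compact and self-adjoint, with norm at most $1$. Hence $L^2[0,1]$ has an orthonormal basis of its eigenfunctions, with eigenvalues in $[-1,1]$.
- **Product bases.** If $\{\varphi_i\}$ and $\{\psi_j\}$ are orthonormal bases of $L^2[0,1]$, then $\{\varphi_i(u)\psi_j(v)\}$ is an orthonormal basis of $L^2([0,1]^2)$.

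To state the constants in (1), list the eigenvalues of $A$ with multiplicity as $\lambda_1(A)\ge\lambda_2(A)\ge\cdots\ge0$ and $\lambda_{-1}(A)\le\lambda_{-2}(A)\le\cdots\le0$. A finite list is padded with zeros. The eigenvalues of $A_m$ are listed in the same way.

## IV. Fundamental Analysis

### A. Transferability in GRNNs

Fix $0<\epsilon\le1$. The following definition and assumptions are those of [1].

**Definition 1.** The *band cardinality* and the *eigenvalue margin* are

$$
\kappa=\#\{i:|\lambda_i(A_m)|\ge\epsilon\},\qquad
\delta=\inf\{|\lambda_i(A_m)-\lambda_j(A)|:\ |\lambda_i(A_m)|\ge\epsilon,\ j\ne i\}.
$$

**Assumption 1.** Each $h\in\{b,c,d\}$ satisfies $|h|<1$ on $[-1,1]$. It is $\Omega$-Lipschitz on $[-1,-\epsilon]\cup[\epsilon,1]$ and $\omega$-Lipschitz on $(-\epsilon,\epsilon)$, where $\omega<\Omega$.

**Assumption 2.** Both activations are $1$-Lipschitz and vanish at $0$.

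The constants in (1) are

$$
\Theta_1=\Big(\Omega+\frac{\pi\kappa}{\delta}\Big)\Delta,\qquad \Theta_2=\Omega\epsilon+2,\qquad \Theta_3=2\omega\epsilon .
$$

We set $\kappa/\delta=0$ if $\kappa=0$, and $\Theta_1=\infty$ if $\delta=0$.

Since each filter is continuous and $\omega<\Omega$, Assumption 1 implies

$$
|h(\lambda)|\le1,\qquad |h(\lambda)-h(\mu)|\le\Omega|\lambda-\mu|\qquad(\lambda,\mu\in[-1,1]). \tag{3}
$$

This is all that the main theorem requires of the filters.

**Theorem 1 (Transferability in GRNNs).** If $b,c,d$ satisfy (3) and Assumption 2 holds, then

$$
\|Z_T-Z_{T,m}\|\le\frac{T(T+1)}2\,\Omega\Delta\,\eta_1+T\eta_2, \tag{4}
$$

$$
\|Y-Y_m\|\le\frac{T(T+3)}2\,\Omega\Delta\,\eta_1+T\eta_2. \tag{5}
$$

*Proof.* See Appendix A. ∎

Of the three error terms in [1], only graph sampling and signal sampling remain. The form of (1) is recovered by enlarging the constants.

**Corollary 1.** Under Assumptions 1 and 2:

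1. The right side of (1) bounds $\|Z_T-Z_{T,m}\|$.
2. The output satisfies $\|Y-Y_m\|\le\frac{T(T+3)}2(\Theta_1+\Theta_3)\eta_1+T\Theta_2\eta_2$.
3. Inequality (1) holds as printed if $\Omega\le\frac{\pi(T+1)}{2}\cdot\frac{\kappa}{\delta}$. In particular, it holds if $\kappa\ge1$ and $\Omega\le\pi(T+1)/2$.

*Proof.* Parts 1 and 2 follow from $\Omega\Delta\le\Theta_1$, $1\le\Theta_2$, and $0\le\Theta_3$. The condition in part 3 is equivalent to $(T+3)\Omega\le(T+1)(\Omega+\pi\kappa/\delta)$, so (5) implies (1). Finally, if $\kappa\ge1$ then $\delta\le1$, because $\lambda_j(A)\to0$ and $|\lambda_i(A_m)|\le1$. ∎

The companion result on action distributions [1, Theorem 2] is stated in terms of the output error, which (5) bounds. We do not revisit that result.

### B. Tightness of the Bound

The gap between (4) and (5) is the error of the readout filter $d$. It cannot be absorbed into the other terms of (1).

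For a concrete example, take $T=1$, identity activations, $X_1\equiv1$, and $W\equiv0.99$. With positive probability every sampled entry equals $1$, so that $W_m\equiv1$. Let $b(\lambda)=d(\lambda)=0.99\lambda^{10}$ and $c=0$, which makes the initial state irrelevant. Assumption 1 holds with $\Omega=10$, $\epsilon=0.1$, and $\omega=10^{-8}$. Moreover, $\kappa=\delta=\eta_1=1$, $\eta_2=0$, and $\Delta=0.01$. Then

$$
\|Y-Y_m\|=0.99^2-0.99^{22}>0.178,
$$

whereas the right side of (1) is $0.01(10+\pi)+2\cdot10^{-9}<0.132$. The same phenomenon occurs at every depth.

**Theorem 2 (Tightness).** For every $T\ge1$ and $\Omega>0$, the coefficient $T(T+3)/2$ in (5) cannot be reduced. If $\Omega>\pi(T+1)/2$, then (1) fails for some single-feature instance that satisfies Assumptions 1 and 2 and has $\kappa=\delta=1$.

*Proof.* See Appendix B. ∎

Thus, for given $T$ and $\Omega$, inequality (1) holds for all instances with $\kappa\ge1$ exactly when $\Omega\le\pi(T+1)/2$.

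### C. Transferability in the Operator Norm

For an unweighted graph, $\Delta\ge\|\min(W,1-W)\|$, so $\Delta$ need not vanish as $m$ grows. It is therefore useful to consider the smaller distance $\Delta_{\mathrm{op}}=\|A-A_m\|_{\mathrm{op}}$.

**Theorem 3.** Under Assumptions 1 and 2, parts 1 and 2 of Corollary 1 remain true when $\Delta$ is replaced by $\Delta_{\mathrm{op}}$ in $\Theta_1$.

*Proof.* See Appendix C. ∎

The constant graphons used for Theorem 2 have $\Delta_{\mathrm{op}}=\Delta$. The correction to (1) is therefore needed with either norm.

## V. Conclusion and Future Research

GRNN transferability follows from expanding the graphon error in a product of two eigenbases and summing a scalar recursion. This removes the spectral constants from the bound of [1] and gives the optimal dependence on the recurrence depth. A natural next step is to find the optimal dependence for stacked and gated networks.

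## Appendix A: Proof of Theorem 1

We begin with a single filter. Put $\gamma=\Omega\Delta$.

**Lemma 1.** If $h$ satisfies (3), then $h(A)$ and $h(A_m)$ have operator norm at most $1$, and for all signals $U,U'$,

$$
\|h(A)U-h(A_m)U'\|\le\gamma\|U\|+\|U-U'\|. \tag{6}
$$

*Proof.* Choose orthonormal eigenbases with $A\varphi_i=\lambda_i\varphi_i$ and $A_m\psi_j=\mu_j\psi_j$, in any order and including the kernels. In these bases, $h(A)$ and $h(A_m)$ multiply coefficients by $h(\lambda_i)$ and $h(\mu_j)$, so both have norm at most $1$. By the triangle inequality, it remains to prove (6) for $U'=U$.

Since $A$ is self-adjoint,

$$
w_{ij}:=\langle\varphi_i,(A-A_m)\psi_j\rangle=(\lambda_i-\mu_j)\langle\varphi_i,\psi_j\rangle .
$$

The $w_{ij}$ are the coefficients of $W-W_m$ in the product basis, so $\sum_{i,j}w_{ij}^2=\Delta^2$.

Write $U=\sum_ja_j\psi_j$, and let $r_i$ be the coefficient of $\varphi_i$ in $h(A)U-h(A_m)U$. By (3) and Cauchy–Schwarz,

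$$
|r_i|=\Big|\sum_j\langle\varphi_i,\psi_j\rangle\big(h(\lambda_i)-h(\mu_j)\big)a_j\Big|
\le\Omega\sum_j|w_{ij}|\,|a_j|
\le\Omega\Big(\sum_jw_{ij}^2\Big)^{1/2}\|U\|.
$$

Squaring and summing over $i$ gives $\|h(A)U-h(A_m)U\|\le\Omega\Delta\|U\|$. ∎

By (2), Assumption 2, and the first claim of the lemma, $\|Z_t\|\le\eta_1+\|Z_{t-1}\|$. Hence $\|Z_t\|\le t\eta_1$.

Let $e_t=\|Z_t-Z_{t,m}\|$, so that $e_0=0$. Since $\rho_1$ is $1$-Lipschitz, applying (6) to $b$ and $c$ gives

$$
e_t\le(\gamma\eta_1+\eta_2)+\big(\gamma(t-1)\eta_1+e_{t-1}\big)=e_{t-1}+t\gamma\eta_1+\eta_2 .
$$

Summing over $1\le t\le T$ proves (4). Since $\rho_2$ is $1$-Lipschitz, applying (6) to $d$ gives

$$
\|Y-Y_m\|\le T\gamma\eta_1+e_T\le\frac{T(T+3)}2\gamma\eta_1+T\eta_2,
$$

which is (5). ∎

## Appendix B: Proof of Theorem 2

Fix an even integer $n>\Omega$. For $0<\alpha<1$, take identity activations, $X_t\equiv1$, $W\equiv1-\alpha$, and the sample $W_m\equiv1$. For fixed $m$, this sample has probability tending to $1$ as $\alpha\to0$. Let $b=c=d=h$, where

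$$
h(\lambda)=(1-\alpha^2)\Big(1-\frac{\Omega}{n}(1-\lambda^n)\Big).
$$

On $[-1,1]$ we have $0<h<1$ and $|h'(\lambda)|\le\Omega|\lambda|$. Assumption 1 therefore holds with $\epsilon=\alpha$ and $\omega=\Omega\alpha$.

Both $A$ and $A_m$ have rank one. The constant function is an eigenfunction of each, with eigenvalues $1-\alpha$ and $1$, respectively. Consequently,

$$
\Delta=\Delta_{\mathrm{op}}=\alpha,\qquad\kappa=\delta=\eta_1=1,\qquad\eta_2=0,\qquad\Theta_3=2\Omega\alpha^2 .
$$

On constant signals, $h(A)$ and $h(A_m)$ act as multiplication by

$$
p=h(1-\alpha)=1-\Omega\alpha+O(\alpha^2)\qquad\text{and}\qquad q=h(1)=1-\alpha^2 .
$$

Thus (2) reads $Z_t=p(1+Z_{t-1})$ and $Y=pZ_T$, which gives $Y=\sum_{k=2}^{T+1}p^k$. Likewise $Y_m=\sum_{k=2}^{T+1}q^k$. As $\alpha\to0$,

$$
\|Y-Y_m\|=\Omega\alpha\sum_{k=2}^{T+1}k+O(\alpha^2)=\frac{T(T+3)}2\,\Omega\alpha+O(\alpha^2).
$$

This shows that the coefficient in (5) is optimal.

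The right side of (1) equals $\frac{T(T+1)}2(\Omega+\pi)\alpha+O(\alpha^2)$. Hence (1) fails for small $\alpha$ whenever $(T+3)\Omega>(T+1)(\Omega+\pi)$, that is, whenever $\Omega>\pi(T+1)/2$. ∎

## Appendix C: Proof of Theorem 3

We may assume $\delta>0$. The recursion in Appendix A works for any $\gamma$ satisfying (6). Since $2<\pi$, the next lemma suffices. Its proof condenses the eigenvalue pairing of [3].

**Lemma 2.** Under Assumption 1, each $h\in\{b,c,d\}$ satisfies

$$
\|h(A)-h(A_m)\|_{\mathrm{op}}\le\Big(\Omega+\frac{2\kappa}{\delta}\Big)\Delta_{\mathrm{op}}+2\omega\epsilon .
$$

*Proof.* Write $\lambda_i=\lambda_i(A)$ and $\mu_i=\lambda_i(A_m)$, ordered as in Section III. Weyl's inequality for compact self-adjoint operators states that $|\lambda_i-\mu_i|\le\Delta_{\mathrm{op}}$ for all $i$.

Let $P_i$ and $Q_i$ be the projections onto corresponding orthonormal eigenfunctions, acting on each feature separately. Set $P_i=0$ if $\lambda_i=0$, and $Q_i=0$ if $\mu_i=0$. With $g=h-h(0)$,

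$$
h(A)-h(A_m)=\sum_i\big(g(\lambda_i)-g(\mu_i)\big)P_i+\sum_{|\mu_i|<\epsilon}g(\mu_i)(P_i-Q_i)+\sum_{|\mu_i|\ge\epsilon}g(\mu_i)(P_i-Q_i).
$$

The $P_i$ are mutually orthogonal, as are the $Q_i$. The first sum therefore has norm at most $\Omega\Delta_{\mathrm{op}}$, and the second at most $2\omega\epsilon$. The third has $\kappa$ terms and $|g|\le2$, so it remains to show that

$$
\|P_i-Q_i\|_{\mathrm{op}}\le\Delta_{\mathrm{op}}/\delta\qquad\text{whenever }|\mu_i|\ge\epsilon .
$$

If $\delta\le\Delta_{\mathrm{op}}$, this holds because a difference of orthogonal projections has norm at most $1$.

Suppose $\delta>\Delta_{\mathrm{op}}$. Since $\lambda_j\to0$, we have $|\mu_i|\ge\delta$. Weyl's inequality then gives $\lambda_i\ne0$, so $P_i$ has rank one. Let $\psi$ be a unit vector spanning the range of $Q_i$. Every eigenvalue of $A$ on $\ker P_i$ is either $0$ or some $\lambda_j$ with $j\ne i$, and so lies at distance at least $\delta$ from $\mu_i$. Hence

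$$
\delta\|(I-P_i)\psi\|\le\|(A-\mu_iI)\psi\|=\|(A-A_m)\psi\|\le\Delta_{\mathrm{op}} .
$$

Finally, $\|P_i-Q_i\|_{\mathrm{op}}=\|(I-P_i)\psi\|$, since both equal the sine of the angle between the two ranges. ∎
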